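# Critical Class Sizes in Nonparametric Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many learners must communicate before communication changes the cost of nonparametric iterative teaching. In the communicated MINT protocol of Zhang et al., $d$ kernel learners take gradient steps and are then replaced by least-squares combinations of one another. We consider Matérn kernels of non-integer smoothness $\nu$ on $\mathbb R^n$ and a teacher who does not know the learning rates exactly. Call the *redundancy* of a class the largest $\rho$ such that any $\rho$ targets are affine combinations of the others. If $\rho$ is at least the finiteness number of Whitney's extension problem for $C^\nu(\mathbb R^n)$, then every pool of $N$ examples is taught to relative accuracy $\epsilon$ in $O((1+N/\rho)\log(1/\epsilon))$ rounds, whatever its condition number. If $\rho$ is smaller, pools of bounded size can take arbitrarily long, for every teacher. For the Matérn-3/2 kernel and a common target, the critical class size is therefore exactly $3\cdot2^{n-1}+1$. When the teacher may synthesize inputs, we determine the worst-case iterative teaching dimension of a common smooth target, up to constants, for every $d$. Its exponent falls with each added learner from $d=3$ to $d=\lfloor\nu\rfloor+3$, and at no other step.

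## 1 Introduction

In machine teaching, a teacher who knows a target model chooses the examples from which a learner acquires it [4]. In the iterative version the learner runs gradient descent, and the cost is the number of rounds, called the iterative teaching dimension (ITD) [5]. Nonparametric teaching places the learner in a reproducing kernel Hilbert space (RKHS) [2].

Zhang, Cao, Liu, Tsang and Kwok [1] introduced multi-learner nonparametric teaching (MINT). In its communicated form, each learner may adopt the combination of all current models that is closest to its own target. They proved that this step does not increase the loss, and they observed faster teaching in experiments. Their analysis leaves open how much faster it can be, which classes benefit, and how large a class must be.

The obstacle for a single learner is conditioning. A gradient step adds one kernel section. When inputs are close together, the error can be almost orthogonal to every single section, although some combination of a few sections would remove it. Communication can form such combinations. The question is how many learners it takes to form all the combinations that are ever needed.

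The answer is a constant from Whitney's extension problem. Data on an arbitrary set have a smooth extension as soon as their restrictions to all subsets of a certain fixed size have uniformly smooth extensions. The least such size is the *finiteness number* $k^\#$. Our contributions are as follows.

- We identify the redundancy $\rho$ as the resource that communication uses. A class can project its errors off any $\rho$ kernel sections in one round. A teacher who is uncertain about the learning rates cannot guarantee essentially more, however many learners receive examples (Lemmas 5–7).
- We classify all classes in pool-based teaching. The ITD is bounded in terms of the pool size if and only if $\rho\ge k^\#$, and it is then $O((1+N/\rho)\log(1/\epsilon))$ (Theorem 10).
- We find the exact order of the synthesis-based ITD of a common target for every class size (Theorem 12). Random sets of inputs attain it. With three or more learners, the greedy rule of [1] is polynomially slower (Corollary 13).

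## 2 Related Works

**Machine teaching.** Iterative teaching of finite-dimensional learners has been studied with greedy teachers [5], by optimal control [7], and for classrooms with a common target and no communication [6]. Nonparametric teaching [2] has since been applied to neural learners, recently to attention learners [3]. The closest work is [1], whose communication rule we analyze. We know of no earlier rate for that rule that depends on the class, and of no lower bound for it.

**Block projection methods.** Our upper bounds reduce teaching to successive projections. The passage from a stable splitting to a convergence rate, for greedy or random order, is standard [8]. Block coordinate methods for kernel ridge regression have rates that rely on regularization and spectral assumptions, with blocks that grow with the problem [9, 10]. Small local sets of points have long been used to precondition radial basis interpolation [11]. Here we need the exact block size that works on every set of points.

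**Whitney extension.** The finiteness principle is due to Brudnyi and Shvartsman for first derivatives [14] and to Fefferman in general [12]. We use it, and Fefferman's linear extension theorem [13], as black boxes. Both concern Hölder spaces, and Sobolev extension is known to be less local [18]. Lemma 8 connects the two scales. It uses the idea that $N$ points have only $O(N)$ significant locations and scales, familiar from well-separated pair decompositions [19]. The expansion in Lemma 6 is related to the Cauchy–Binet analysis of weighted least squares [20].

## 3 Background

**Notation.** Fix $n\ge1$ and a non-integer $\nu>0$. Put $m=\lfloor\nu\rfloor$, $\gamma=\nu-m$ and $s=\nu+n/2$. The Matérn kernel is $K(x,x')=\kappa(x-x')$, where $\hat\kappa(\xi)\propto(1+|\xi|^2)^{-s}$ and $\kappa(0)=1$. The function $\kappa$ is positive and decays exponentially. The RKHS is $\mathcal H=H^s(\mathbb R^n)$, with norm $\|\cdot\|$, and $K_x=K(x,\cdot)$.

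For $\mathbf f\in\mathcal H^p$ we write $\|\mathbf f\|^2=\sum_i\|f_i\|^2$, and operators act componentwise. For a finite set $S$, let $P_S$ be the orthogonal projection onto $U_S=\operatorname{span}\{K_x:x\in S\}$. Then $P_S\mathbf f=\mathbf f$ on $S$, and
$$\|P_S\mathbf f\|=\min\{\|\mathbf g\|:\mathbf g=\mathbf f\text{ on }S\}.\tag{1}$$

For $F:\mathbb R^n\to\mathbb R^p$, let $\|F\|_{C^\nu}$ be the supremum of $|\partial^\alpha F(x)|$ over $|\alpha|\le m$ and of $|\partial^\alpha F(x)-\partial^\alpha F(y)|/|x-y|^\gamma$ over $|\alpha|=m$. Values carry the Euclidean norm, so $\|F\|_{C^\nu}=\sup_{|u|=1}\|u\cdot F\|_{C^\nu}$. Sobolev embedding gives, with $C$ independent of $p$,
$$\|\mathbf f\|_{C^\nu}\le C\|\mathbf f\|.\tag{2}$$
For data $f$ on a set $X$, $\|f\|_{C^\nu(X)}$ is the infimum of the norms of its extensions.

**Definition 1** (Finiteness number). $k^\#=k^\#(n,\nu)$ is the least $k$ for which some constant $C$ satisfies
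$$\|f\|_{C^\nu(X)}\le C\max_{S\subseteq X,\ |S|\le k}\|f\|_{C^\nu(S)}$$
for all finite $X\subset\mathbb R^n$ and all $f:X\to\mathbb R$.

We use the following known results, which are collected in [17, §§1.2–1.3].

**Theorem 2** ([12–16]).

1. $2\le k^\#\le2^{\binom{n+m}{m}}$.
2. $k^\#=2$ if $m=0$; $k^\#=3\cdot2^{n-1}$ if $m=1$; and $k^\#=m+2$ if $n=1$.
3. Every finite $X$ has a linear extension operator $E:C^\nu(X)\to C^\nu(\mathbb R^n)$ whose norm is bounded in terms of $n$ and $\nu$.

**Communicated MINT.** Learner $i\in\{1,\dots,d\}$ has a target $f_i^*$ and a current model $f_i^t$. Round $t$ begins with communication,
$$\mathbf g^t=A^t\mathbf f^t,\qquad A^t\in\arg\min\{\|A\mathbf f^t-\mathbf f^*\|: A\in\mathbb R^{d\times d}\text{ has unit row sums}\}.$$
Thus $g_i^t$ is the orthogonal projection of $f_i^*$ onto the affine hull of $f_1^t,\dots,f_d^t$. We call $\mathbf r^t=\mathbf f^*-\mathbf g^t$ the error after $t$ rounds.

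The teacher then shows correctly labelled examples. Starting from $g^t_i$, learner $i$ takes one gradient step for the square loss on each input $x$ it receives,
$$f\leftarrow f+\eta\,(f_i^*(x)-f(x))K_x,\tag{3}$$
and arrives at $f_i^{t+1}$. Greedy functional teaching (GFT) shows each learner an input at which its error is largest.

## 4 Critical class sizes for communicated MINT

We first specify the teacher and describe what one round can do. We then treat pool-based and synthesis-based teachers. All proofs are in Appendix B.

### 4.1 Teaching settings

In the gray-box setting of [1], learning rates may differ between learners and rounds, and the teacher does not know them. We formalize this as follows.

**Assumption 3.** Fix $L\ge2$ and $0<\eta_-<\eta_+\le1$. In each round the teacher gives each learner a list of at most $L$ examples, possibly empty. The teacher knows the targets and the whole past. Each step (3) uses its own rate in $[\eta_-,\eta_+]$, chosen after the lists of that round. A guarantee must hold for all such choices.

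The interval may be arbitrarily narrow. Our teachers show a learner a second example only when a residual is exactly zero. The lower bounds also cover the protocol of [1] with one example per learner. Appendix A treats known rates.

Let $Z=\{z\in\mathbb R^d:\sum_jz_j=0\}$, so that row $i$ of $A^t$ ranges over $e_i+Z$.

**Definition 4** (Redundancy). The *relation space* of a class is $W=\{w\in Z:\sum_jw_jf_j^*=0\}$. Its *redundancy* is
$$\rho=\min\{|\operatorname{supp}a|:0\ne a\in W^\perp\}-1,$$
where $W^\perp$ is the orthogonal complement in $\mathbb R^d$.

The restriction $W\to\mathbb R^I$ fails to be onto exactly when $I$ supports a nonzero vector of $W^\perp$. Hence $\rho$ is the largest integer such that this restriction is onto whenever $|I|\le\rho$. Equivalently, any $\rho$ targets are affine combinations of the remaining ones.

A common target has $\rho=d-1$. Targets in general position in a $k$-dimensional affine space have $\rho=d-k-1$. Affinely independent targets have $\rho=0$.

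Constants in Lemmas 8, 9 and 11 and in Theorem 10(a) depend only on $n$ and $\nu$. Elsewhere they may also depend on $d$, $L$, $\eta_\pm$ and the source exponent $\theta$ introduced below.

### 4.2 The effect of one round

**Lemma 5** (Sufficient descent). For every set $S$ of at most $\rho$ inputs, the teacher can guarantee
$$\|r_i^{t+1}\|\le\|(I-P_S)r_i^t\|\qquad\text{for all }i,$$
using only inputs from $S$.

A teacher might hope for more. Communication can combine steps taken at up to $dL$ inputs, and well-chosen steps could cancel to form a difference of high order. The next lemma shows that such cancellation cannot be guaranteed.

**Lemma 6** (No guaranteed cancellation). Fix the state and the lists of one round, and write $v_j(\boldsymbol\eta)=f_j^{t+1}-g_j^t$. Let $V\subseteq\mathbb R^d$ be a subspace of dimension at most $b$. Suppose that $\phi\in\mathcal H$ satisfies $\|P_S\phi\|\le\delta$ for every set $S$ of at most $b$ of the inputs shown. Then for some admissible rates $\boldsymbol\eta$,
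$$|\langle\phi,y\rangle|\le C\delta\|y\|\qquad\text{for all }y\in Y(\boldsymbol\eta):=\Big\{\sum_jw_jv_j(\boldsymbol\eta):w\in V\Big\}.$$

Iterating this lemma gives the source of all our lower bounds.

**Lemma 7** (Slow targets). Let $X$ be the set of available inputs, and let $W\subseteq Z$ be a subspace with redundancy $\rho$. Let $\|\phi\|=1$ and $0<\delta\le1$, and let $D\subset\mathcal H$ be a subspace orthogonal to $\phi$, of dimension $\dim Z-\dim W$. Suppose that for $S\subseteq X$,

1. $\|P_S\phi\|\le\delta$ whenever $|S|\le\max(\rho,1)$;
2. $\|P_Su\|\le\|u\|/2$ whenever $u\in D$ and $|S|\le dL$.

Then $D+\mathbb R\phi$ contains initial models and targets, with relation space $W$ and $\|\mathbf f^*-\mathbf f^0\|=1$, that have the following property. Against every teacher, some choice of rates gives
$$\|\mathbf r^T\|\ge1-C\delta\sqrt T\qquad\text{for all }T.$$
If $W=Z$, one may take $f_i^0=0$ and $f_i^*=\phi/\sqrt d$.

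### 4.3 Pool-based teaching

Here the inputs come from a finite pool $X$, and the initial models and targets lie in $U_X$. The condition on the targets loses nothing: for other targets the learners behave exactly as they do for the interpolants $P_X\mathbf f^*$.

Let $\mathrm{ITD}_{\rm pool}(W,N,\epsilon)$ be the least $T$ such that, for every pool of at most $N$ points and every such class with relation space $W$, some teacher guarantees $\|\mathbf r^T\|\le\epsilon\|\mathbf f^*-\mathbf f^0\|$. It is infinite if no such $T$ exists.

By Lemmas 5 and 7, we must decide whether every error is visible on some $\rho$ points of the pool. The link to Definition 1 is a reverse Sobolev embedding on finite sets, which needs no separation between the points.

**Lemma 8** (Reverse embedding). Let $|X|=N$ and $F:\mathbb R^n\to\mathbb R^p$. There is $\mathbf g\in\mathcal H^p$ with $\mathbf g=F$ on $X$ and $\|\mathbf g\|\le C\sqrt N\,\|F\|_{C^\nu}$.

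**Lemma 9** (Visibility on pools). For every pool $X$ of $N$ points, every $p$ and every $\mathbf r\in\mathcal H^p$,
$$\|P_X\mathbf r\|^2\le C_0N\max_{S\subseteq X,\ |S|\le k^\#}\|P_S\mathbf r\|^2 .$$

**Theorem 10** (Critical redundancy). Let $W\subseteq Z$ be any subspace, with redundancy $\rho$.

**(a)** If $\rho\ge k^\#$, then for all $N$ and all $\epsilon\le1/2$,
$$\mathrm{ITD}_{\rm pool}(W,N,\epsilon)\le C\Big(1+\frac N\rho\Big)\log\frac1\epsilon .$$

**(b)** If $\rho<k^\#$, then $\mathrm{ITD}_{\rm pool}(W,N_0,1/2)=\infty$ for some $N_0=N_0(n,\nu,d,L)$.

The bound in (a) does not involve the geometry of the pool, the spectrum of its kernel matrix, or the learning rates. For a common target and fixed $L$, the factor $N/\rho$ is necessary. A round touches at most $dL$ points, and the target may be spread evenly over $N$ distant points.

Part (b) shows that size alone does not help. A class with affinely independent targets admits no such bound, however large it is.

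### 4.4 Synthesis-based teaching

Now the teacher may use any input in $\mathbb R^n$. We consider $d$ learners who start at zero and share a target. Let $\Omega=[0,1]^n$, and define the covariance operator $\Sigma$ on $\mathcal H$ by $\langle f,\Sigma g\rangle=\int_\Omega fg$. Targets satisfy the usual source condition
$$f^*\in\mathcal F_\theta=\{\Sigma^{\theta/2}u:\|u\|\le1\},\qquad0<\theta\le1 .$$
Let $\mathrm{ITD}_{\rm syn}(d,\theta,\epsilon)$ be the least $T$ such that every $f^*\in\mathcal F_\theta$ has a teacher guaranteeing $\|r_i^T\|\le\epsilon$ for all $i$.

This teacher can work on grids, where far fewer than $k^\#$ points may suffice.

**Lemma 11** (Visibility on grids). Let $G=\Omega\cap h\mathbb Z^n$, where $1/h\ge(m+3)^2$ is an integer. Let $q\in\{0,\dots,m+1\}$ and $\mu=\min(q,\nu)$. For every $p$ and every $\mathbf r\in\mathcal H^p$,
$$\|P_G\mathbf r\|^2\le Ch^{-2(s-\mu)}\max_{S\subseteq G,\ |S|\le q+1}\|P_S\mathbf r\|^2 .$$

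**Theorem 12** (Exact order for every class size). Let $d\ge1$ and $\mu_d=\min\{\max(d-2,0),\nu\}$. As $\epsilon\to0$,
$$\mathrm{ITD}_{\rm syn}(d,\theta,\epsilon)=\Theta\Big(\epsilon^{-\frac{2(s-\mu_d)}{s\theta}}\Big).$$

A second learner leaves the exponent at $2/\theta$. Each further learner raises $\mu_d$ by one, up to the cap $\nu$. At $d=m+3$ the exponent is $n/(s\theta)$, and it stays there. Since a round uses at most $dL$ examples, these savings are polynomial in the total number of examples as well.

## 5 Examples and Consequences

**Common targets.** Theorems 2, 10 and 12 give the following class sizes.

| Kernel | Least $d$ with a bound for all pools | Least $d$ with the best synthesis exponent |
|---|---|---|
| Laplace ($\nu=1/2$) on $\mathbb R^n$ | $3$ | $3$ |
| Matérn-3/2 on $\mathbb R^n$ | $3\cdot2^{n-1}+1$ | $4$ |
| Matérn-$\nu$ on $\mathbb R$ | $\lfloor\nu\rfloor+3$ | $\lfloor\nu\rfloor+3$ |

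For Matérn-3/2 in the plane with $\theta=1$, the synthesis exponents for $d=1,2,3,4$ are $2,\ 2,\ 6/5,\ 4/5$. Arbitrary pools need 7 learners in the plane and 1537 in $\mathbb R^{10}$.

**Greedy and random teachers.** The authors of [1] ask when greedy selection is provably faster than random selection. Under communication, the worst-case order depends on whether the inputs of different learners are coordinated.

**Corollary 13.** The upper bounds in Theorems 10(a) and 12 hold in root mean square when the sets given to Lemma 5 are drawn from suitable distributions that depend on neither the targets nor the models. In the setting of Theorem 12, GFT with a common tie-breaking rule needs at least $c\,\epsilon^{-2/\theta}$ rounds in the worst case, for every $d$ and every choice of rates.

**The Gaussian kernel.** The kernel used in the experiments of [1] has no critical class size.

**Proposition 14.** For the Gaussian kernel and every $d$, $\mathrm{ITD}_{\rm pool}(Z,\max(d,2),1/2)=\infty$.

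## 6 Concluding Remarks and Future Work

Communication removes ill-conditioning from pool-based teaching exactly when the redundancy of the class reaches the Whitney finiteness number. With synthesized inputs, the benefit arrives one derivative per learner.

Our results do not cover integer $\nu$, where (2) fails. For distinct targets, Theorem 10(b) uses specially chosen initial models, and Theorem 12 treats only a common target. It would be useful to handle distinct targets from a zero start, and targets that satisfy their relations only approximately.

# Appendix

## A Additional Discussions

**Known learning rates.** Uncertain rates enter the lower bounds only through Lemma 6. In the proof of Lemma 7, only $\rho+1$ learners ever move, so the vector $y$ there always lies in the span of at most $L(\rho+1)$ kernel sections. Hence all lower bounds hold for *every* choice of rates once $\rho$ is replaced by $L(\rho+1)$. With one example per learner, as in [1], this shifts them by one learner.

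**Unconstrained matrices.** The text of [1] asks for unit row sums, while its formula for $A^t$ minimizes over all matrices. Theorem 10 holds under the second reading too, provided the targets are not all zero. Take $Z=\mathbb R^d$ in Definition 4, and replace affine hulls by spans in the proofs.

**Information carried by the matrix.** For a common target, write $f_j^{t+1}=g+v_j$ and $r=f^*-g$. A row of $A^{t+1}$ minimizes $\|r-\sum_ja_jv_j\|$ subject to $\sum_j a_j=1$. The minimizer depends on $r$ only through its values at the inputs just shown. The learners can therefore compute the matrix from their labels, and it tells them nothing further about the target.

## B Detailed Proofs

We use two facts throughout. First, projection onto an affine subspace is an affine map, so
$$\sum_jw_jg_j^t=0\quad\text{and}\quad\sum_jw_jr_j^t=0\qquad(w\in W).\tag{4}$$

Second, no learner's error ever increases. Let $r$ be its current error. A step (3) with coefficient $c=\eta r(x)$ lowers $\|r\|^2$ by $\eta(2-\eta)r(x)^2\ge c^2$. By Pythagoras, communication lowers $\|r\|^2$ by exactly the squared distance that the learner moves.

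We also fix $\varphi\in C_c^\infty((-1,1)^n)$ with $\sum_{z\in\mathbb Z^n}\varphi(\cdot-z)=1$. In particular $\varphi(0)=1$.

**Proof of Lemma 5.** If all $r_j^t$ vanish on $S$, show no examples. Otherwise write $S=\{x_1,\dots,x_b\}$, with $(r_j^t(x_1))_j\ne0$. By (4) this vector lies in $W^\perp$, so it has more than $\rho\ge b$ nonzero entries. Renumber the learners so that $r_j^t(x_1)\ne0$ for $j\le b$.

Give learner $j\le b$ the list $(x_j)$ if $r_j^t(x_j)\ne0$, and the list $(x_1,x_j)$ otherwise. In the second case its residual at $x_j$ after the first step is $-\eta r_j^t(x_1)K(x_1,x_j)\ne0$. The other learners receive nothing.

For all rates, the displacement $v_1$ is a nonzero multiple of $K_{x_1}$. For $2\le j\le b$, the displacement $v_j$ is a nonzero multiple of $K_{x_j}$ plus a multiple of $K_{x_1}$. Thus $v_1,\dots,v_b$ span $U_S$.

For $w\in W$, (4) gives $\sum_jw_jf_j^{t+1}=\sum_{j\le b}w_jv_j$. The coordinates $w_1,\dots,w_b$ can be prescribed freely because $b\le\rho$. The admissible rows $e_i+w$ therefore produce all of $g_i^t+v_i+U_S=g_i^t+U_S$. The optimal row does at least as well as $g_i^t+P_Sr_i^t$. ∎

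**Proof of Lemma 6.** A learner with error $r$ and list $(x_1,\dots,x_l)$ has displacement
$$r-(I-\eta_lP_{\{x_l\}})\cdots(I-\eta_1P_{\{x_1\}})r .$$
This is a polynomial of degree at most one in each of that learner's rates. It has no constant term, and each coefficient is a multiple of a single kernel section.

Let $k\le b$ be the largest dimension of $Y(\boldsymbol\eta)$ over the box of admissible rates. We may assume $k\ge1$. Choose $w^1,\dots,w^k\in V$ so that the exterior product
$$\omega(\boldsymbol\eta)=\bigwedge_{l=1}^k\sum_jw_j^lv_j(\boldsymbol\eta)=\sum_{|I|=k}\det(w_j^l)_{j\in I,\,l\le k}\ \bigwedge_{j\in I}v_j(\boldsymbol\eta)$$
is not identically zero on the box. Wherever $\omega(\boldsymbol\eta)\ne0$, its $k$ factors span $Y(\boldsymbol\eta)$, by maximality of $k$.

Expand $\omega(\boldsymbol\eta)=\sum_\alpha\boldsymbol\eta^\alpha\omega_\alpha$ in monomials. Different learners use different variables, and no $v_j$ has a constant term. So a monomial determines both $I$ and the monomial taken from each $v_j$. Each $\omega_\alpha$ is therefore a scalar multiple of an exterior product of $k$ kernel sections.

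Let $\iota$ be contraction with $\phi$, the linear map
$$\iota(y_1\wedge\dots\wedge y_k)=\sum_l(-1)^{l-1}\langle\phi,y_l\rangle\bigwedge_{l'\ne l}y_{l'} .$$
If $\zeta\ne0$ is a product of $k$ vectors spanning $Y$, an orthonormal basis of $Y$ shows that $\|\iota\zeta\|=\|\operatorname{proj}_Y\phi\|\,\|\zeta\|$. Hence $\|\iota\omega_\alpha\|\le\delta\|\omega_\alpha\|$.

Choose $\boldsymbol\eta$ to maximize $\|\omega(\boldsymbol\eta)\|$ on the box. There are at most $dL$ variables, and $\omega$ is affine in each. Interpolating at $\eta_\pm$, one variable at a time, gives
$$\sum_\alpha\|\omega_\alpha\|\le C\|\omega(\boldsymbol\eta)\|,\qquad C=\big(4/(\eta_+-\eta_-)\big)^{dL}.$$
Since all rates are at most one,
$$\|\operatorname{proj}_{Y(\boldsymbol\eta)}\phi\|\,\|\omega(\boldsymbol\eta)\|=\|\iota\omega(\boldsymbol\eta)\|\le\delta\sum_\alpha\|\omega_\alpha\|\le C\delta\|\omega(\boldsymbol\eta)\|.$$
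Divide by $\|\omega(\boldsymbol\eta)\|>0$. ∎

**Proof of Lemma 7.** *The class.* Choose a unit vector $a\in W^\perp$ whose support $J$ has $\rho+1$ elements. Put $Z'=Z\cap W^\perp$. Let $B:\mathbb R^d\to D$ be linear, isometric on $Z'$, and zero on the orthogonal complement of $Z'$. With $\Lambda=8/\delta$, set
$$f_i^0=\Lambda Be_i,\qquad f_i^*=f_i^0+a_i\phi .$$
For $z\in Z$ we have $\sum_iz_if_i^*=\Lambda Bz+(z\cdot a)\phi$, which vanishes exactly when $z\in W$. So the relation space is $W$. Since $\phi\perp D$, we have $\mathbf g^0=\mathbf f^0$ and $\|\mathbf r^0\|=1$. Learners outside $J$ have zero error and never move.

*The rates.* The restrictions to $J$ of vectors in $W$ are orthogonal to $a$, so they form a space $V$ of dimension at most $\rho$. In each round, choose the rates given by Lemma 6 for $V$ and $\phi$.

*One round.* Write $g_i,r_i$ for the state at time $t$, and $g_i',r_i'$ for the next state. Let $v_i$ be the displacements, and put $\Delta^2=\|\mathbf r\|^2-\|\mathbf r'\|^2\le1$. By the second fact above, every step has a coefficient of size at most $\Delta$, and $\|g_i'-g_i-v_i\|\le\Delta$. Condition 1 gives $|\phi(x)|\le\delta$ on $X$. Thus
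$$\|v_i\|\le L\Delta,\qquad|\langle v_i,\phi\rangle|\le L\delta\Delta.\tag{5}$$

Write row $i$ of $A^{t+1}$ as $e_i+w+z$, with $w\in W$ and $z\in Z'$. Put $y=\sum_jw_jv_j\in Y(\boldsymbol\eta)$. Using (4) and $g_j=\Lambda Be_j+a_j\phi-r_j$, we get
$$g_i'-g_i-v_i=y+\Lambda Bz+\sum_jz_j(a_j\phi-r_j)+\sum_jz_jv_j .\tag{6}$$
The third term has norm at most $2|z|$.

Let $S$ be the set of inputs shown in this round. Applying $I-P_S$ to (6) removes the first and last terms. Condition 2 then gives
$$\Delta\ge(\Lambda/2-2)|z|\ge\Lambda|z|/4 .$$
Hence $\|\Lambda Bz\|\le4\Delta$ and $|z|\le\delta\Delta/2$, so the last two terms of (6) have norm at most $C\delta\Delta$.

It follows from (6) that $\|y\|\le C\Delta$. By the choice of rates, $|\langle y,\phi\rangle|\le C\delta\Delta$. Since $Bz\perp\phi$, (5) and (6) give
$$|\langle g_i'-g_i,\phi\rangle|\le C\delta\Delta .$$

*Summation.* The values of $\Delta^2$ sum to at most one, so the values of $\Delta$ over $T$ rounds sum to at most $\sqrt T$. The vector $(\langle r_i^T,\phi\rangle)_i$ therefore stays within $C\delta\sqrt T$ of the unit vector $a$. ∎

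**Proof of Lemma 8.** Assume $\|F\|_{C^\nu}=1$.

*Construction.* For $j\ge0$ and $z\in\mathbb Z^n$, put $\varphi_{j,z}=\varphi(2^j\cdot-z)$. Let $\tau_{j,z}$ be the Taylor polynomial of degree $m$ of $F$ at a point of $X$ nearest to $2^{-j}z$. Let $O_j$ be the set of $z$ for which the cube $Q_{j,z}=2^{-j}(z+[-1,1]^n)$ meets $X$. Define $F_{-1}=0$ and
$$F_j=\sum_{z\in\mathbb Z^n}\varphi_{j,z}\tau_{j,z},\qquad u_j=\sum_{z\in O_j}\varphi_{j,z}(\tau_{j,z}-F_{j-1}).$$
On $X$ we have $u_j=F_j-F_{j-1}$, and $F_j=F$ for all large $j$.

*One scale.* Put $R=7\sqrt n$. Let $B_{j,z}$ be the closed ball of radius $R2^{-j}$ about $2^{-j}z$, and set
$$\lambda_{j,z}=2^j\operatorname{diam}(X\cap B_{j,z})\le2R\qquad(z\in O_j).$$
For $j\ge1$ and $z\in O_j$, on $Q_{j,z}$ we have
$$\tau_{j,z}-F_{j-1}=\sum_{z'}\varphi_{j-1,z'}(\tau_{j,z}-\tau_{j-1,z'}).$$
Only boundedly many terms contribute, and all their base points lie in $B_{j,z}$.

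Taylor polynomials $\tau,\tau'$ of $F$ based at $x,x'$ satisfy $|\partial^\alpha(\tau-\tau')(x)|\le C|x-x'|^{\nu-|\alpha|}$ for $|\alpha|\le m$. Expanding $\tau-\tau'$ about $x$ and using $\nu-|\alpha|\ge\gamma$, we find for every contributing term
$$|\partial^\beta(\tau_{j,z}-\tau_{j-1,z'})|\le C\lambda_{j,z}^\gamma2^{j(|\beta|-\nu)}\qquad\text{on }Q_{j,z}.$$
The cubes have bounded overlap and volume $C2^{-jn}$. Leibniz's rule gives
$$\|\partial^\beta u_j\|_{L^2}^2\le C_\beta2^{2j(|\beta|-s)}a_j,\qquad a_j=\sum_{z\in O_j}\lambda_{j,z}^{2\gamma}.\tag{7}$$
The same bound holds for $j=0$ with $a_0=N$. For large $j$ we have $a_j=0$. Thus $\mathbf g=\sum_ju_j$ is a finite sum, and it equals $F$ on $X$.

*Counting scales.* We claim that $\sum_ja_j\le CN$. Order $X$ so that each $x_i$, $i\ge2$, is a remaining point farthest from its predecessors. Call that distance $\ell_i$. The $\ell_i$ are nonincreasing.

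Suppose $X\cap B_{j,z}$ has diameter $\ell>0$. The point $x_1$ and the points $x_i$ with $\ell_i>\ell/4$ form an initial segment, and all of $X$ lies within $\ell/4$ of this segment. Choose points of the segment within $\ell/4$ of the two ends of a diameter. They are distinct and at most $3\ell/2$ apart. The later one, $x_i$, therefore satisfies
$$\ell/4<\ell_i\le3\ell/2\le3R2^{-j},\qquad|x_i-2^{-j}z|\le2R2^{-j}.$$
Charge $\lambda_{j,z}^{2\gamma}\le(4\cdot2^j\ell_i)^{2\gamma}$ to $x_i$. Each point is charged boundedly often at each level, and only at levels with $2^j\ell_i\le3R$. Its total charge is a bounded geometric sum. This proves the claim.

*Adding scales.* Fix an integer $k>s$, and put $w_j(\xi)=2^{2js}(1+|2^{-j}\xi|^{2k})$. By (7), $\int w_j|\hat u_j|^2\le Ca_j$. Splitting the sum at $2^j=|\xi|$ shows that $\sum_jw_j^{-1}\le C(1+|\xi|^2)^{-s}$. By Cauchy–Schwarz,
$$(1+|\xi|^2)^s|\hat{\mathbf g}|^2\le C\sum_jw_j|\hat u_j|^2 .$$
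Integration gives $\|\mathbf g\|^2\le CN$. No constant depends on $p$. ∎

**Proof of Lemma 9.** Let $\lambda^2$ be the maximum, and let $u\in\mathbb R^p$ be a unit vector. For $S\subseteq X$ with $|S|\le k^\#$, the function $P_S(u\cdot\mathbf r)$ has norm at most $\lambda$ and agrees with $u\cdot\mathbf r$ on $S$. By (2) and Definition 1, $\|u\cdot\mathbf r\|_{C^\nu(X)}\le C\lambda$.

Apply the operator $E$ of Theorem 2 to each component of $\mathbf r|_X$, and call the result $F$. By linearity, $u\cdot F=E(u\cdot\mathbf r)$ for every $u$. Hence $\|F\|_{C^\nu}\le C\lambda$. Lemma 8 and (1) finish the proof. ∎

**Proof of Theorem 10.** (a) All errors lie in $U_X^d$. Put $l=\lfloor\rho/k^\#\rfloor\ge\rho/(2k^\#)$.

Starting from $\mathbf r=\mathbf r^t$, the teacher computes $l$ successive projections $\mathbf r\leftarrow(I-P_{S_j})\mathbf r$, each time taking a maximizing set in Lemma 9. Each projection multiplies $\|\mathbf r\|^2$ by at most $1-1/(C_0N)$.

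The union $S$ of these sets has at most $\rho$ points. The final vector differs from $\mathbf r^t$ by an element of $U_S^d$, so its norm is at least $\|(I-P_S)\mathbf r^t\|$. Applying Lemma 5 to $S$ in every round gives
$$\|\mathbf r^T\|^2\le\exp\Big(-\frac{\rho T}{2k^\#C_0N}\Big)\|\mathbf r^0\|^2 .$$

(b) Put $b=k^\#-1\ge\max(\rho,1)$. By minimality of $k^\#$, the inequality of Definition 1 fails with $k=b$, for every constant. Since it holds with $k=k^\#$, the failure already occurs on sets of $k^\#$ points. So for every $\tau>0$ there are a set $X_0$ of $k^\#$ points and data $f$ with
$$\|f\|_{C^\nu(X_0)}=1,\qquad\|f\|_{C^\nu(S)}<\tau\quad(S\subset X_0,\ |S|\le b).$$

Add $d+1$ groups $X_1,\dots,X_{d+1}$ of $M$ points each. Place all the new points at distance at least $2$ from one another and from $X_0$. Let $X$ be the resulting pool, and extend $f$ by zero. Fix a smooth $\psi$ supported in the open unit ball, with $\psi(0)=1$.

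*Condition 1.* Let $S\subseteq X$ with $|S|\le b$. Extend $f|_{S\cap X_0}$ with $C^\nu$ norm at most $\tau$, and multiply by $1-\sum_{x\in X\setminus X_0}\psi(\cdot-x)$. The product equals $f$ on $S$ and has $C^\nu$ norm at most $C\tau$.

Let $\tilde\phi\in U_X$ interpolate $f$. By Lemma 8 and (1), $\|P_S\tilde\phi\|\le C\tau$. By (2), $\|\tilde\phi\|\ge1/C$. So $\phi=\tilde\phi/\|\tilde\phi\|$ satisfies condition 1 of Lemma 7 with $\delta=C\tau$.

*Condition 2.* For $c\in\mathbb R^{d+1}$, let $u_c\in U_X$ vanish on $X_0$ and equal $c_l$ on $X_l$. These functions form a space of dimension $d+1$. Interpolating with one translate of $\psi$ for each point of $S\setminus X_0$ shows that
$$\|P_Su_c\|\le dL\|\psi\|\max_l|c_l|\qquad(|S|\le dL).$$
Since $\kappa$ decays exponentially, the kernel matrix of the new points has row sums bounded independently of $M$. Therefore
$$M\max_lc_l^2\le\sum_{x\in X\setminus X_0}u_c(x)^2\le C\|u_c\|^2 .$$
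For a large $M=M(n,\nu,d,L)$, condition 2 holds on the whole space. This space contains a subspace $D\perp\phi$ of the required dimension.

The pool has $N_0=k^\#+(d+1)M$ points, independently of $\tau$. By Lemma 7, halving the error takes at least a constant times $\tau^{-2}$ rounds. Let $\tau\to0$. ∎

**Proof of Lemma 11.** If $n=1$ and $q=m+1$, then $q+1=k^\#$ and $2(s-\mu)=1$, so Lemma 9 applies. In all other cases $q<s$.

Normalize the maximum to be one. Write $\Delta_y^q$ for the $q$-th difference with step $y$. Apply (2) to $P_S\mathbf r$ for $S=\{x,x+y,\dots,x+qy\}$. Whenever this progression lies in $G$, we obtain
$$|\mathbf r(x)|\le C,\qquad|\Delta_y^q\mathbf r(x)|\le C|y|^\mu.\tag{8}$$

*Local polynomials.* Put $M=(q+2)^2$. A function on $\{0,\dots,M\}^n$ whose $q$-th differences all vanish is a polynomial of degree less than $q$, meaning zero when $q=0$. Indeed, the coordinate directions show that it is a polynomial $\pi$ of degree less than $q$ in each variable. Then $\Delta_y^q\pi(x)$ has degree less than $q$ in each of its $2n$ variables and vanishes on $\{0,\dots,q\}^{2n}$. So it vanishes identically, and $\deg\pi<q$.

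Consequently, on such a box, the residuals of the least-squares fit of degree less than $q$ are fixed linear combinations of $q$-th differences.

For $x\in G$, choose a box in $G$ with $M+1$ points per side that contains all points of $G$ within sup-distance $(q+2)h$ of $x$. Fit $\mathbf r$ on this box, and add a constant to obtain a polynomial $\pi_x$ with $\pi_x(x)=\mathbf r(x)$. By (8), $|\pi_x-\mathbf r|\le Ch^\mu$ on the box.

Let $x,x'$ be corners of one grid cell. Their boxes share a product set around $x$ with at least $q+2$ points per side. Equivalence of norms on polynomials gives, on the cell,
$$|\pi_x|\le C,\qquad|\partial^\beta(\pi_x-\pi_{x'})|\le Ch^{\mu-|\beta|}.$$

*Gluing.* On $\Omega$, put $F=\sum_{x\in G}\varphi((\cdot-x)/h)\pi_x$. Then $F=\mathbf r$ on $G$. On a cell with corner $x$,
$$F=\pi_x+\sum_{x'}\varphi((\cdot-x')/h)(\pi_{x'}-\pi_x),$$
where $x'$ runs over the corners. Hence $|F|\le C$, and $|\partial^\beta F|\le C_\beta h^{\mu-|\beta|}$ for $|\beta|\ge q$.

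It follows that $\|F\|_{H^k(\Omega)}\le C_kh^{\mu-k}$ for each integer $k\ge q$. Extend $F$ to $\mathbb R^n$ by Stein's operator, which is bounded on every $H^k$. Interpolating between $k=q$ and an integer $k>s$ bounds the $\mathcal H^p$ norm of the extension by $Ch^{\mu-s}$. Now use (1). ∎

**Proof of Theorem 12.** Write $\mu=\mu_d$. After communication, all learners have the same error $r$.

*Upper bound.* Let $G_j$ be the grid of spacing $2^{-j}$, for $j$ at least a large constant $j_0$. The sampling inequality [21] states that $\|f\|_{L^2(\Omega)}\le C2^{-js}\|f\|$ whenever $f\in\mathcal H$ vanishes on $G_j$. For $f=(I-P_{G_j})f^*$, this and Hölder's inequality for the spectral measure of $\Sigma$ give
$$\|f\|^2=\langle f,f^*\rangle\le\|\Sigma^{\theta/2}f\|\le\|\Sigma^{1/2}f\|^\theta\|f\|^{1-\theta}\le C2^{-js\theta}\|f\|.$$
Thus $\|(I-P_{G_j})f^*\|\le\epsilon_j:=C2^{-js\theta}$.

The teacher works in stages $j=j_0,j_0+1,\dots$, using only $G_j$ in stage $j$. The grids are nested, so throughout stage $j$ we have $(I-P_{G_j})r=(I-P_{G_j})f^*$.

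Put $q=\min\{\max(d-2,0),m+1\}$. In each round, choose a maximizing set $S$ in Lemma 11. For $d\ge2$ we have $|S|\le d-1=\rho$, and Lemma 5 lowers $\|r\|^2$ by at least $\|P_Sr\|^2$. For $d=1$, $S$ is a single point, and one gradient step lowers $\|r\|^2$ by at least $\eta_-\|P_Sr\|^2$. In both cases $\|P_{G_j}r\|^2$ is multiplied by at most $1-c2^{-2j(s-\mu)}$.

End stage $j$ when $\|P_{G_j}r\|\le\epsilon_j$, so that $\|r\|\le2\epsilon_j$. Each stage starts with error $O(\epsilon_j)$, and hence lasts $O(2^{2j(s-\mu)})$ rounds. Summing up to the first $j$ with $2\epsilon_j\le\epsilon$ gives the upper bound.

*Lower bound.* Fix a nonzero smooth $\chi$ supported in $\Omega$. For large $M$, put $v(x)=\chi(x)\cos(Mx_1)$ and $f=\kappa*v$. The transform $\hat v$ consists of two fixed Schwartz functions, translated to $\pm Me_1$. Therefore
$$\|f\|\asymp M^{-s},\qquad\|\partial^\beta f\|_\infty\le C_\beta M^{|\beta|-2s}.\tag{9}$$

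For every $g\in\mathcal H$ we have $|\langle f,g\rangle|=|\int vg|\le C\|\Sigma^{1/2}g\|$. By the Riesz theorem, $f=\Sigma^{1/2}u$ with $\|u\|\le C$. Also
$$\|\Sigma^{(1-\theta)/2}u\|\le\|f\|^{1-\theta}\|u\|^\theta\le C\|f\|^{1-\theta}.$$
So $\phi=f/\|f\|$ satisfies $cM^{-s\theta}\phi\in\mathcal F_\theta$ for a constant $c>0$.

We claim that
$$\|P_S\phi\|\le CM^{\mu-s}\qquad\text{whenever }|S|\le\max(d-1,1).\tag{10}$$
If $\mu=\nu$, then (9) gives $\|f\|_{C^\nu}\le CM^{\nu-2s}$, and (10) follows from Lemma 8.

Otherwise $\mu$ is an integer and $|S|\le\mu+1$. We use Kergin interpolation [22]. For points $y_0,\dots,y_k$, the polynomial
$$\sum_{j=0}^k\int_{\text{standard }j\text{-simplex}}D^jf(t_0y_0+\dots+t_jy_j)[x-y_0,\dots,x-y_{j-1}]\,dt$$
has degree at most $k$ and agrees with $f$ at these points.

For each cube $z+[-1,1]^n$, $z\in\mathbb Z^n$, that meets $S$, let $\pi_z$ be this polynomial for the points of $S$ in the cube. It has degree at most $\mu$, and by (9) it is bounded by $CM^{\mu-2s}$ on the cube. There are boundedly many such cubes. So $\sum_z\varphi(\cdot-z)\pi_z$ equals $f$ on $S$ and has norm at most $CM^{\mu-2s}$. This proves (10).

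Apply Lemma 7 with $W=Z$, $D=0$ and $\delta=CM^{\mu-s}$. The protocol is invariant under scaling of the target. Hence halving the error for $f^*=cM^{-s\theta}\phi$ takes at least a constant times $M^{2(s-\mu)}$ rounds. Choose $M$ so that $cM^{-s\theta}=2\epsilon$. ∎

**Proof of Corollary 13.** Lemmas 9 and 11 both have the form $\|P_X\mathbf r\|^2\le\Gamma\max_S\|P_S\mathbf r\|^2$, with $\Gamma$ independent of the number of components. Every positive semidefinite operator $R$ on $U_X$ is a sum $\sum_ir_i\otimes r_i$. Hence
$$\max_S\operatorname{tr}(P_SR)\ge\operatorname{tr}(R)/\Gamma .$$
By the minimax theorem, some distribution on the sets $S$ satisfies $\mathbb EP_S\succeq P_X/\Gamma$. It depends only on the kernel, $X$ and the size of the sets.

An independent draw from this distribution gives, in conditional expectation, the contraction used in the two upper bounds. Both proofs therefore apply to mean squared errors, with the stage lengths fixed in advance. The teacher consults the residuals only to deliver the drawn set through Lemma 5.

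Under GFT, all learners have the same error and receive the same input. The vector $y$ in (6) is then a multiple of one kernel section, for all rates. So Lemma 7 needs condition 1 only for single points. The lower bound of Theorem 12 then holds with $\mu=0$. ∎

**Proof of Proposition 14.** Lemmas 6 and 7 hold for every kernel with $K(x,x)=1$. Put $b=\max(d-1,1)$ and $X=\{0,he_1,\dots,bhe_1\}$.

For the Gaussian kernel, the curve $t\mapsto K_{te_1}$ is smooth in the RKHS, and its derivatives at zero are linearly independent. Let $\Pi_k$ project onto the span of the derivatives of orders $0,\dots,k$. Divided differences converge to multiples of these derivatives as $h\to0$. Hence $P_X\to\Pi_b$, and $P_S\to\Pi_{b-1}$ for each $S\subset X$ with $b$ points.

Choose a unit vector $\phi_0$ in the range of $\Pi_b-\Pi_{b-1}$, and put $\phi=P_X\phi_0/\|P_X\phi_0\|$. Then $\max_{|S|\le b}\|P_S\phi\|\to0$. Lemma 7, with $W=Z$ and $D=0$, shows that the number of rounds needed to halve the error tends to infinity. ∎
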